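\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}

\title{One Eigenvector Suffices: The Complexity of the Cubic\\ Regularization Subproblem on Every Real Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cubic regularization method spends most of its effort on the cubic regularization subproblem (CRS). Solvers based on approximate secular equations first compute $m$ eigenpairs of the Hessian. It has been unclear how to choose $m$, and whether spectral information can outperform Krylov methods on favorable Hessians. We answer both questions, up to logarithmic factors, for each real symmetric Hessian in its own dimension. We give a solver that uses one approximate eigenvector, certifies its own accuracy, and stops after $\mathcal{O}(D_*)$ Hessian-vector products, where $D_*$ is the degree of an extremal polynomial on the actual spectrum. We then prove that every randomized solver that is correct on all inputs needs $\widetilde\Omega(D_*)$ products on a random rotation of the same Hessian, with the same secular root and a nearby gradient. If all eigenvalues have multiplicity at least three, the gradient need not be changed, and at high confidence the two bounds match up to a constant. At high accuracy, the lower bound also holds for solvers that are given all eigenvalues and the exact root. The main tool writes the law of an adaptive algorithm's observations as a signed mixture over matrices with a hidden eigenvalue. It applies to real matrices with simple spectrum.
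\end{abstract}

\section{Introduction}
Cubic regularization~\cite{griewank,np,cgt} makes Newton's method globally convergent on non-convex problems. Its step is the solution of the cubic regularization subproblem (CRS)
\begin{equation}\label{crs}
\min_{x\in\R^n} f(x):=b^\T x+\frac12x^\T Ax+\frac\rho3\|x\|^3 ,
\end{equation}
where $\rho>0$ and $A$ is real symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. In large problems $A$ is accessed through products $v\mapsto Av$. We count these products and assume exact arithmetic. Our aim is to find how many of them a \emph{given} Hessian requires.

\begin{proposition}[\cite{np,cgt}]\label{opt}
A point $x^*$ is a global minimizer of~\eqref{crs} if and only if $\sigma^*=\rho\|x^*\|$ satisfies $(A+\sigma^*I)x^*=-b$ and $A+\sigma^*I\succeq0$.
\end{proposition}

When $A+\sigma^*I\succ0$, the number $\sigma^*$ solves the secular equation
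\[
\sum_{i=1}^n\frac{(b^\T v_i)^2}{(\lambda_i+\sigma)^2}=\frac{\sigma^2}{\rho^2},
\]
and we call it the root in all cases. Gao, Yue and Ng~\cite{gyn} keep the $m$ smallest eigenvalues in this equation and replace the others by a single number $\mu$. In their experiments the resulting solver is sometimes faster than the Krylov method, and $m=1$ is often enough. They leave the choice of $m$ open. Behind that choice lies a broader question: on which Hessians can a solver gain by exploiting the spectrum, and by how much?

Worst-case bounds cannot answer this. Carmon and Duchi~\cite{cd} proved sharp worst-case rates for Krylov solutions of the CRS. For linear systems, Krylov information is nearly optimal on every orthogonally invariant class among \emph{deterministic} algorithms~\cite{chou,nem}, but eigensolvers rely on randomness. The randomized lower bounds known to us choose their own matrix. They use either a special random ensemble~\cite{ser,bhsw}, or a dimension and multiplicities taken as large as the proof requires~\cite{chewi,dem,shamir,angle}. The small-dimension regime is left open in~\cite{dem}. These results do not apply to a prescribed matrix with simple eigenvalues.

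To describe our results, we measure the accuracy $\eps$ by a shift of the root. For $\sigma\ge0$ let
\[
\ell_\sigma(x)=b^\T x+\frac12x^\T(A+\sigma I)x-\frac{\sigma^3}{6\rho^2},\qquad g(\sigma)=\inf_x\ell_\sigma(x).
\]
Then $\ell_\sigma\le f$, with equality when $\|x\|=\sigma/\rho$. Write $f^*=f(x^*)$ and $h_i=\lambda_i+\sigma^*\ge0$. Proposition~\ref{opt} gives, for $t>0$,
\begin{equation}\label{psi}
\psi(t):=f^*-g(\sigma^*+t)=\frac12\sum_{i=1}^n\frac{(v_i^\T x^*)^2\,t^2}{h_i+t}+\frac{t^2(3\sigma^*+t)}{6\rho^2}.
\end{equation}
The function $\psi$ is convex and increases from $0$ to $\infty$. Define $\eta>0$ by $\psi(\eta)=\eps$, and put $\sigma_\eps=\sigma^*+\eta$. For $\sigma>-\lambda_1$ and $0<\gamma<1$ let
\[
D(\sigma,\gamma)=\min\{\deg p:\ p(-\sigma)=1,\ |p(\lambda_i)|\le\gamma\text{ for all }i\}.
\]
Given a failure probability $0<\delta\le1/3$, the quantity that governs the CRS is
\[
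D_*=D(\sigma_\eps,\delta/\kappa),\qquad\text{where }\kappa=n(\lambda_n+\sigma_\eps)/\eta .
\]

Our main contribution is a pair of nearly matching bounds in terms of $D_*$. Theorem~\ref{upper} gives a solver with one approximate eigenvector and no tuning parameter that uses $\mathcal O(D_*)$ products. Theorem~\ref{lower} shows that, for every real symmetric Hessian and every $b$, there is a nearby gradient on which no reliable solver improves on this by more than logarithmic factors. Theorem~\ref{informed} shows that, at high accuracy, being told the spectrum and the root does not help either. The upper bound assembles known tools. The new work is in the lower bounds, which all follow from Theorem~\ref{hidden}.

Throughout, $c$ and $C$ are positive absolute constants, and $x$ is $\eps$-optimal if $f(x)\le f^*+\eps$.

\section{The Certified Secular Equation}\label{sec:solver}
Draw $u$ uniformly from the unit sphere. The event
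\begin{equation}\label{event}
|v_1^\T u|\ge\delta/\sqrt n
\end{equation}
has probability at least $1-\delta$. Write $\mathcal K_k(v)=\operatorname{span}\{v,Av,\dots,A^{k-1}v\}$. At step $k$, let $z$ be a unit vector minimizing $z^\T Az$ over $\mathcal K_k(u)$. Let $Q$ be an orthonormal basis of $\mathcal K_k(b)+\operatorname{span}\{z\}$, and let $x_k$ minimize $f$ over the range of $Q$. This is a one-vector version of the joint subspace of~\cite{cd}.

To certify $x_k$, let $\mu$ be the smallest real $t$ such that
\begin{equation}\label{mu}
\frac{\delta}{\sqrt n}\,|p(t)|\le\|p(A)u\|\quad\text{for all polynomials $p$ of degree at most }k .
\end{equation}
Probabilistic eigenvalue bounds of this type are due to van Dorsselaer, Hochstenbach and van der Vorst~\cite{dhv}. Put $B=A-\mu I$ and form the shifted Nystr\"om approximation
\[
\widetilde A=\mu I+BQ(Q^\T BQ)^\dagger Q^\T B .
\]
At most $k+1$ eigenvalues $\tilde\lambda_i$ of $\widetilde A$ differ from $\mu$. If $\tilde c_i$ are the corresponding components of $b$, the certified secular equation is
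\begin{equation}\label{cse}
\widetilde w(\sigma):=\sum_i\frac{\tilde c_i^2}{(\tilde\lambda_i+\sigma)^2}+\frac{\|b\|^2-\sum_i\tilde c_i^2}{(\mu+\sigma)^2}-\frac{\sigma^2}{\rho^2}=0 .
\end{equation}
It has the same form as the truncated equation of~\cite{gyn}. Here, however, the unobserved eigenvalues are placed below the spectrum, as in Gauss--Radau quadrature~\cite{gm}.

\subsection{The Root and the Certificate}
Let $\tilde g$ be the function $g$ with $\widetilde A$ in place of $A$, and let $l_k$ be its supremum over $\sigma>\max\{0,-\mu\}$.

\begin{lemma}\label{cert}
On the event~\eqref{event}, we have $\mu I\preceq\widetilde A\preceq A$, $\widetilde AQ=AQ$ and $l_k\le f^*$ for every $k$. Equation~\eqref{cse} has at most one root above $\max\{0,-\mu\}$. The value $l_k$ is attained at this root, or approached at the left endpoint if there is none.
\end{lemma}
\begin{proof}
The point $t=\lambda_1$ satisfies~\eqref{mu}, so $B\succeq0$. We have $\widetilde A-\mu I=B^{1/2}\Pi B^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $B^{1/2}Q$. This gives the first two claims, and hence $\tilde g\le g\le f^*$. Finally, $\tilde g'=\widetilde w/2$ decreases strictly to $-\infty$.
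\end{proof}

The solver returns $x_k$ as soon as $f(x_k)-l_k\le\eps$ or $k=n$.

\subsection{Complexity Analysis}
\begin{theorem}\label{upper}
For every $(A,b,\rho)$, with probability at least $1-\delta$, the solver returns an $\eps$-optimal point after at most $530D_*$ products.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It does not assume $b^\T v_1\ne0$. The degree $D_*$ is at most the number of distinct eigenvalues. Placing roots at the $j$ largest eigenvalues and using a Chebyshev polynomial on the others also gives
\[
D_*\le j+\left\lceil\sqrt{\frac{\lambda_{n-j}+\sigma_\eps}{\lambda_1+\sigma_\eps}}\,\log\frac{2\kappa}\delta\right\rceil\qquad(0\le j<n).
\]
Clusters and gaps can make $D_*$ much smaller than these estimates.

\section{Lower Bounds for a Fixed Hessian}
An algorithm receives $b$ and makes products with $A$. Each query may be any measurable function of $b$, the earlier answers and the algorithm's own randomness. As usual, the coordinate system is hidden: running an algorithm \emph{on the orbit of} $(A,b)$ means running it on $(UAU^\T,Ub)$, where $U$ is a Haar orthogonal matrix. Without this, one random product could recognize a memorized matrix.

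Let $\Delta$ be the smallest distance between distinct eigenvalues of $A$, with $\Delta=\infty$ if there is only one. For $\sigma>-\lambda_1$ put
\[
\Gamma(\sigma)=\frac{2(\lambda_n+\sigma)}{\min\{\lambda_1+\sigma,\Delta\}} .
\]
Only the logarithm of $\Gamma$ enters the query bounds.

\subsection{Detection of a Hidden Eigenvalue}
\begin{definition}
An eigenvalue is \emph{free} if it has an eigenvector orthogonal to $b$. A compact interval $I$ is \emph{good} if it contains free eigenvalues $t^-<t<t^+$ with
\[
121\max\{t-t^-,\,t^+-t\}\le\operatorname{dist}(t,\partial I).
\]
Let $\beta(A,b)$ be the least integer $\beta\ge1$ such that every compact interval containing $\beta+1$ distinct eigenvalues is good.
\end{definition}

Multiple eigenvalues are always free, and all eigenvalues are free when $b=0$.

\begin{lemma}\label{beta}
Suppose that among any $s$ consecutive distinct eigenvalues at least one is free. Then $\beta(A,b)\le Cs\log\Gamma(\sigma)$ for every $\sigma>-\lambda_1$. If the distinct eigenvalues are evenly spaced, then $\beta(A,b)\le Cs$.
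\end{lemma}
\begin{proof}
Let $t_1<t_2<\cdots$ be the free eigenvalues in the left half of an interval that is not good. Then $t_{i+1}-t_{i-1}>(t_{i-1}-t_1)/121$. Thus $t_i-t_1$, which lies in $[\Delta,\lambda_n-\lambda_1]$ for $i\ge2$, grows by a factor $122/121$ every two steps. So this half contains at most $C\log\Gamma(\sigma)$ free eigenvalues, and the same holds for the right half. In the evenly spaced case, take three consecutive free eigenvalues nearest to the median eigenvalue in the interval.
\end{proof}

Let $\sigma>-\lambda_1$. A \emph{$\sigma$-alternative} to $(A,b)$ is a pair $(A',b)$ in which $A'$ is symmetric, agrees with $A$ on $\mathcal K_n(b)$, has $-\sigma$ as an eigenvalue of multiplicity two, and has all its other eigenvalues in $[\lambda_1,\lambda_n]$.

\begin{theorem}\label{hidden}
Let $0<\alpha,\gamma<1$. Suppose that a test makes at most $q\ge1$ products, accepts with probability $P>0$ on the orbit of $(A,b)$, and accepts with probability at most $\alpha P$ on the orbit of every $\sigma$-alternative. Then
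\[
D(\sigma,\gamma)\le C\,\beta(A,b)\,q\left(1+\frac{\log(\Gamma(\sigma)/\gamma)}{\log(1/\alpha)}\right).
\]
If every eigenvalue of $A$ has multiplicity at least three, then $D(\sigma,\alpha)\le2q+1$.
\end{theorem}

The proof is in Appendix~\ref{app:hidden}, and we outline it here. What an adaptive algorithm sees is determined in law by a Gaussian sketch with $2q+1$ columns. Each free eigenvalue $t$ contributes a factor $p(t)^{-1/2}$ to the characteristic function of this sketch, where $p$ is a polynomial of degree at most $2q+1$. Removing a double eigenvalue therefore multiplies the characteristic function by a polynomial, and we can extrapolate to $-\sigma$. This step recalls the polynomial method for quantum queries~\cite{bbcmw} and the spline formulas for corners of unitarily invariant matrices~\cite{olsh}.

A simple spectrum has no double eigenvalue to remove. We create one by sliding an eigenvalue onto its neighbor. Differentiating the square root produces a factor $1/2$, and this factor makes the resulting error term a contraction in a suitable weighted norm.

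\subsection{Optimality among Reliable Solvers}
Fix $n,\rho,\eps,\delta$. A solver is \emph{reliable} if, on every input, it returns an $\eps$-optimal point with probability at least $1-\delta$. Its cost $q(A,b)$ is the least $q$ such that, on the orbit of $(A,b)$, it stops within $q$ products with probability at least $1/2$. The solver may be designed to be fast on one particular orbit. This is instance optimality in the sense of~\cite{fln,abc}. By Theorem~\ref{upper}, our solver is reliable and has cost at most $530D_*$.

\begin{theorem}\label{lower}
Let $A$ be any real symmetric matrix and $b$ any vector. Put $\Gamma=\Gamma(\sigma_\eps)$ and $\Lambda=1+\log(\kappa\Gamma)/\log(1/\delta)$. Every reliable solver satisfies the following.
\begin{enumerate}
\item[(i)] $q(A,b)+1\ge cD_*/(\beta(A,b)\Lambda)$.
\item[(ii)] For every integer $s\ge6$ there is a vector $b'$, independent of the solver, with the same root $\sigma^*$ and with $\|b'-b\|\le3\|b\|/\sqrt s$, such that
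\[
q(A,b')+1\ge\frac{cD_*}{s\Lambda\log\Gamma}.
\]
The factor $\log\Gamma$ can be omitted if the distinct eigenvalues are evenly spaced.
\item[(iii)] If every eigenvalue has multiplicity at least three, then
\[
q(A,b)+1\ge\frac{cD_*}{1+\log\kappa/\log(1/\delta)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma=\sigma^*+4\eta$. Then $\Gamma(\sigma)\le4\Gamma$, and Lemma~\ref{shift} in Appendix~\ref{app:upper} gives $D_*\le4D(\sigma,\delta/\kappa)$. By convexity, $\psi(4\eta)\ge2\eps$.

Consider a $\sigma$-alternative. The vector $-(A+\sigma I)^{-1}b$ lies in $\mathcal K_n(b)$ and has norm at most $\|x^*\|\le\sigma/\rho$. Add to it an eigenvector of $A'$ for $-\sigma$, scaled so that the sum has norm $\sigma/\rho$. The alternative's objective at this point equals $g(\sigma)\le f^*-2\eps$. Hence every $\eps$-optimal point of the alternative has value below $f^*$.

Now define a test. Run the solver for $q(A,b)$ products, and reject if it has not stopped. Otherwise evaluate the objective at its output with one more product, and accept if the value is at least $f^*$. The test accepts with probability at least $1/2$ on the orbit of $(A,b)$, and at most $\delta$ on the orbit of any alternative. Theorem~\ref{hidden} with $\alpha=2\delta$ gives (i). It also gives (iii), because taking powers of a polynomial shows that $D(\sigma,\alpha^j)\le jD(\sigma,\alpha)$.

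For (ii), number the distinct eigenvalues in increasing order and group them by residue modulo $s$. Some class carries at most a fraction $3/s$ of each of the three sums
\[
\sum_i(v_i^\T x^*)^2,\qquad\sum_i(v_i^\T b)^2,\qquad\sum_i\frac{(v_i^\T x^*)^2}{h_i+\eta},
\]
since fewer than $s/3$ classes fail for any one sum. Delete the components of $x^*$ in this class, and rescale by a factor in $[1,1+3/s]$ to obtain $x'$ with $\|x'\|=\|x^*\|$. Put $b'=-(A+\sigma^*I)x'$. By Proposition~\ref{opt} the root is still $\sigma^*$, and
\[
\|b'-b\|^2\le(3/s+9/s^2)\|b\|^2\le9\|b\|^2/s .
\]
The function~\eqref{psi} of the new instance is at least $\eps/2$ at $\eta$, and hence at least $2\eps$ at $4\eta$. So the test above works for $(A,b')$, with its own optimal value and the same $\sigma$. Every eigenvalue in the chosen class is now free, and Lemma~\ref{beta} bounds $\beta(A,b')$.
\end{proof}

If $\delta\le1/(\kappa\Gamma)$, then $\Lambda\le2$. For fixed $s$, Theorems~\ref{upper} and~\ref{lower} then differ by a factor $\mathcal O(\log\Gamma)$ on every Hessian. They differ by a constant on evenly spaced spectra, which are used in most synthetic experiments of~\cite{gyn}. By (i) and Lemma~\ref{beta}, no change of $b$ is needed if $b=0$ or if $A$ has no simple eigenvalue.

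\subsection{Solvers That Know the Spectrum and the Root}
A reliable solver has to exclude unseen negative curvature. One might suspect that this alone causes the lower bound, and that the exact spectrum and root would make the problem easier. At high accuracy they do not.

\begin{theorem}\label{informed}
Fix $A$, $\rho$ and $\sigma^*>\max\{0,-\lambda_1\}$. Let $R=\sigma^*/\rho$, and assume that
\[
a:=\frac{n\eps}{(\lambda_1+\sigma^*)R^2}\le\frac1{100}.
\]
Suppose that, on every instance $(UAU^\T,b)$ with root $\sigma^*$, a solver returns an $\eps$-optimal point within $q$ products with probability at least $1/2$. Then, for all $0<\gamma<1$,
\[
D(\sigma^*,\gamma)\le C\,\beta(A,0)\,(q+1)\left(1+\frac{\log(\Gamma(\sigma^*)/\gamma)}{\log(1/a)}\right).
\]
\end{theorem}

Here $\beta(A,0)\le C\log\Gamma(\sigma^*)$ by Lemma~\ref{beta}. Every instance in this class has $D_*\le D(\sigma^*,\delta/\kappa)$ by Lemma~\ref{shift}. So the solver of Section~\ref{sec:solver} is again optimal up to logarithmic factors.

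\begin{proof}
We build a test for the pair $(A,0)$. Given a matrix $M$, draw $x$ uniformly from the sphere of radius $R$, and compute $b=-(M+\sigma^*I)x$ with one product. Run the solver on $(M,b)$. Accept if, within $q$ products, it returns $\hat x$ with $\|\hat x-x\|\le t:=\sqrt{2\eps/h_1}$.

If $M$ is a rotation of $A$, then $x$ is the minimizer, and
\[
f(\hat x)-f(x)\ge\ell_{\sigma^*}(\hat x)-\ell_{\sigma^*}(x)\ge\tfrac12h_1\|\hat x-x\|^2 .
\]
So the test accepts with probability at least $1/2$.

If $M$ is a rotation of a $\sigma^*$-alternative, let $x_0$ be the component of $x$ in the two-dimensional kernel of $M+\sigma^*I$. Given $M$, $x-x_0$ and the solver's randomness, $\hat x$ is fixed and $x_0$ is uniform on a circle. The test therefore accepts with probability at most $t\,\E\|x_0\|^{-1}$. Writing $x$ as a normalized Gaussian vector gives
\[
R\,\E\|x_0\|^{-1}\le1+\sqrt{\pi n/2}\le3\sqrt n .
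\]
Apply Theorem~\ref{hidden} with $\alpha=9\sqrt a$.
\end{proof}

\section{Implementation Details}
For $k=1,2,\dots,n$, the solver performs the following steps.\\
\textbf{Step 1:} advance the Lanczos processes started at $b$ and at $u$ by one product each.\\
\textbf{Step 2:} compute $z$ and $\mu$ from the second process.\\
\textbf{Step 3:} compute $x_k$ and $l_k$, and stop if $f(x_k)-l_k\le\eps$.\\
\textbf{Output:} the last $x_k$.

\textbf{Details for Step 2.} The vector $z$ is the lowest Ritz vector. If $\pi_0,\dots,\pi_k$ are the orthonormal Lanczos polynomials of $u$, then~\eqref{mu} reads $\sum_j\pi_j(t)^2\le n/\delta^2$. If the process has terminated, take $\mu$ to be the lowest Ritz value, which agrees with~\eqref{mu} on the event~\eqref{event}. Off that event $\mu$ may be undefined, and the stopping test is then skipped.

\textbf{Details for Step 3.} The matrix $AQ$ is known from Step 1. The point $x_k$ solves a CRS of dimension at most $k+1$, and $l_k$ comes from the scalar equation~\eqref{cse}. Neither needs a further product. The solver needs no bound on $\|A\|$ and no estimate of $\eta$ or $D_*$.

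\textbf{The selection of $m$.} One approximate eigenvector is enough, and the certificate chooses the Krylov dimension. A scheme that computes $m$ eigenpairs from products, with any rule for $m$ and any way of using them, is subject to Theorem~\ref{lower} once it is reliable. This does not say that the truncated equation of~\cite{gyn} is accurate at $m=1$. It says that, in the sense of Theorem~\ref{lower}, no value of $m$ improves on the solver above by more than logarithmic factors.

\section{Conclusion}
Up to logarithmic factors, the number of Hessian-vector products needed for the CRS on a given real Hessian is the degree $D_*$. A secular equation built from the Krylov subspace of $b$ and one approximate eigenvector attains it.

Two gaps remain. For general spectra our lower bound loses factors of $\log\Gamma$, so it is weak when distinct eigenvalues are exponentially close. When too few eigenvalues are free, it is proved at a nearby gradient and not at $b$ itself. We do not know whether either restriction is necessary.

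\appendix
\section{Proof of Theorem~\ref{upper}}\label{app:upper}
\begin{lemma}\label{shift}
Let $E\subset[a,\infty)$ be finite, let $\theta,\theta'<a$, and let $j\ge1$ be an integer with $a-\theta'\ge(a-\theta)/j$. Suppose that some polynomial of degree at most $D$ equals $1$ at $\theta$ and has modulus at most $\gamma<1$ on $E$. Then some polynomial of degree at most $jD$ has the same properties with $\theta'$ in place of $\theta$.
\end{lemma}
\begin{proof}
If $|E|\le D$, use a polynomial that vanishes on $E$. Otherwise let $p$ minimize $\gamma_0=\max_E|p|$ subject to $p(\theta)=1$ and $\deg p\le D$. Then $0<\gamma_0\le\gamma$. By Chebyshev's alternation theorem, $p$ takes the values $\pm\gamma_0$ alternately at $D+1$ points of $E$. So all its roots are real and lie to the right of the first of these points. It follows that $\log(|p|/\gamma_0)$ is nonnegative, decreasing and concave on $(-\infty,a]$. Its value at $\theta'$ is therefore at least $j^{-1}\log(1/\gamma_0)$. Take $(p/p(\theta'))^j$.
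\end{proof}

Assume~\eqref{event}. By Lemma~\ref{cert}, a point that passes the stopping test is $\eps$-optimal. At $k=n$ both Krylov subspaces are invariant and $z$ is an eigenvector for $\lambda_1$, so $x_n$ is optimal by Proposition~\ref{opt}. It remains to show that the test is passed at $k=264D_*+1$, which costs $2k\le530D_*$ products.

Put $L=h_n+\eta$, $R=\|x^*\|$ and $\gamma=(\delta/\kappa)^4$. Then $\|b\|\le LR$ and $L/\eta\le\kappa$, and~\eqref{psi} gives $R^2\le2\eps L/\eta^2$. Apply Lemma~\ref{shift} with $j=66$ and take a fourth power. For each $t\le\lambda_1-(h_1+\eta)/66$ we obtain a polynomial $p_t$ of degree less than $k$ with
\[
p_t(t)=1,\qquad 0\le p_t(\lambda_i)\le\gamma\quad\text{for all }i .
\]

\textbf{The certificate.} Since $\gamma<\delta/\sqrt n$, the polynomial $p_t$ violates~\eqref{mu} at every $t\le-\sigma^*-\eta/4$. Hence $\mu>-\sigma^*-\eta/4$. Let $\sigma=\sigma^*+\eta/2$, so that $\widetilde A+\sigma I\succeq(\eta/4)I$. The vector
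\[
x=(p_{-\sigma}(A)-I)(A+\sigma I)^{-1}b
\]
lies in $\mathcal K_k(b)$, and its residual $e=(A+\sigma I)x+b$ has norm at most $\gamma\|b\|$. Since $\widetilde Ax=Ax$ and $\psi(\eta/2)\le\eps/2$,
\begin{align*}
l_k\ge\tilde g(\sigma)&=\ell_\sigma(x)-\tfrac12e^\T(\widetilde A+\sigma I)^{-1}e\\
&\ge g(\sigma)-2\gamma^2L^2R^2/\eta\ \ge\ f^*-\eps/2-4\gamma^2\kappa^3\eps\ \ge\ f^*-5\eps/8 .
\end{align*}

\textbf{The point $x_k$.} Now let $\tau=\max\{0,\eta/64-h_1\}$ and $\sigma=\sigma^*+\tau$. Then $\lambda_1+\sigma\ge(h_1+\eta)/65$. Put
\[
x_\sigma=-(A+\sigma I)^{-1}b,\qquad \tilde x=(I-p_{-\sigma}(A))x_\sigma\in\mathcal K_k(b),\qquad d=\sigma^2/\rho^2-\|x_\sigma\|^2 .
\]
We have $\|x_\sigma\|^2-2\gamma R^2\le\|\tilde x\|^2\le\|x_\sigma\|^2\le R^2\le\sigma^2/\rho^2$. As in~\cite{ms}, choose a scalar $s$ with $s\,z^\T\tilde x\ge0$ such that $x=\tilde x+sz$ has norm $\sigma/\rho$. Then $s^2\le d+2\gamma R^2$, and
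\begin{align*}
f(x_k)\le\ell_\sigma(x)&=g(\sigma)+\tfrac12(x-x_\sigma)^\T(A+\sigma I)(x-x_\sigma)\\
&\le f^*+3\gamma LR^2+d\,z^\T(A+\sigma I)z .
\end{align*}
The middle term is at most $6\gamma\kappa^2\eps\le\eps/8$. If $\tau=0$, then $x_\sigma=x^*$ and $d=0$.

Suppose that $\tau>0$. By convexity, $d=2\psi'(\tau)\le2\eps/(\eta-\tau)\le4\eps/\eta$. Apply Lemma~\ref{shift} to the eigenvalues in $[a,\infty)$, where $a=\lambda_1+\eta/64$, with $\theta=-\sigma_\eps$, $\theta'=\lambda_1$ and $j=66$. After taking a fourth power we have a polynomial $p$ of degree less than $k$, with $p(\lambda_1)=1$ and $|p|\le\gamma$ on those eigenvalues. The nonzero vector $v=p(A)u$ satisfies
\[
v^\T(A-aI)v\le-\frac{\eta\delta^2}{64n}+L\gamma^2\le0 .
\]
Hence $z^\T(A+\sigma I)z\le a+\sigma=\eta/32$, and the last term above is at most $\eps/8$.

In both cases $f(x_k)\le f^*+\eps/4$, and so $f(x_k)-l_k\le\eps$. \qed

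\section{Proof of Theorem~\ref{hidden}}\label{app:hidden}
Put $\theta=-\sigma$, $\Gamma=\Gamma(\sigma)$, $\beta=\beta(A,b)$ and $d=2q+1$. Let
\[
T_K=\sup\{|p(\theta)|:\ \deg p\le K,\ |p(\lambda_i)|\le1\text{ for all }i\}\in[1,\infty].
\]
Allowing complex coefficients does not change $T_K$, as one sees by multiplying by a phase and taking real parts. If $T_K\ge1/\gamma$, then $D(\sigma,\gamma)\le K$. We will prove that
\begin{equation}\label{goal}
1/\alpha\le4\,\Gamma^{5/2}\,T_{2d\beta}^{1/(2\beta)},
\end{equation}
and that $1/\alpha\le T_d$ when all multiplicities are at least three.

The latter inequality is the second claim of the theorem. To deduce the first claim from~\eqref{goal}, run the test $j$ times, each time after a fresh Haar rotation, and accept if all runs accept. The new test makes $jq$ products and has ratio $\alpha^j$. For the least $j$ with $\alpha^{-j}\ge4\Gamma^{5/2}/\gamma$, inequality~\eqref{goal} gives $D(\sigma,\gamma)\le(4jq+2)\beta$.

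If $A$ has at most $K$ distinct eigenvalues, then $T_K=\infty$. So we may assume that it has more than $2d\beta$ of them when proving~\eqref{goal}, and more than $d$ in the multiple case. In particular, $n>d$.

\subsection{Reduction to a Gaussian Sketch}
Let $\mathcal X_j$ be the set of real $n\times n$ matrices of rank at most $j$.

\begin{lemma}\label{adapt}
Let $\tau$ be a finite signed measure on pairs $(M,v)$, where $M$ is a symmetric matrix and $v$ is a vector. Suppose that
\[
\int e^{\mathrm i\operatorname{tr}(XM)+\mathrm iw^\T v}\,d\tau=0\qquad\text{for all }X\in\mathcal X_q,\ w\in\R^n .
\]
Then the set of inputs accepted by a deterministic test with $q$ products has $\tau$-measure zero.
\end{lemma}
\begin{proof}
Disintegrate $\tau=\int\tau_v\,dm(v)$, where $m$ is the image of $|\tau|$ under $(M,v)\mapsto v$. For fixed $X\in\mathcal X_q$, the measure $\hat\tau_v(X)\,dm(v)$ has zero Fourier transform, so $\hat\tau_v(X)=0$ for almost every $v$. Apply this to a countable dense subset of $\mathcal X_q$ and use the continuity of $\hat\tau_v$. It follows that, for almost every $v$, $\hat\tau_v$ vanishes on all of $\mathcal X_q$.

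It now suffices to prove the following by induction on $j$: if the Fourier transform of a finite signed measure on symmetric matrices vanishes on $\mathcal X_j$, then every deterministic test with $j$ products accepts a set of measure zero. For $j=0$ the total mass is zero and the test is constant. For $j\ge1$, let $x$ be the first query, and disintegrate over the answer $Mx$. If $X\in\mathcal X_{j-1}$, then $X+xw^\T\in\mathcal X_j$ for every $w$. By the argument above, the transform of almost every piece vanishes on $\mathcal X_{j-1}$. On each piece the rest of the test makes $j-1$ products, so the induction hypothesis applies.
\end{proof}

Let $G$ be an $n\times d$ standard Gaussian matrix, and define the sketch
\[
\Xi(M)=(G^\T G,\ G^\T MG,\ G^\T b).
\]
By a trigonometric polynomial we mean a finite linear combination of characters of the vector space in which $\Xi$ takes its values.

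\begin{lemma}\label{transfer}
Let $\mathcal A$ be a compact set of matrices $A'$ such that each $(A',b)$ is a $\sigma$-alternative. Suppose that, for all trigonometric polynomials $h$,
\begin{equation}\label{dom}
|\E h(\Xi(A))|\le C_0\max_{A'\in\mathcal A}|\E h(\Xi(A'))| .
\end{equation}
Then $1/\alpha\le C_0$.
\end{lemma}
\begin{proof}
The functions $A'\mapsto\E h(\Xi(A'))$ form a subspace of $C(\mathcal A)$. By~\eqref{dom}, $\E h(\Xi(A))$ is a well-defined linear functional on this subspace, of norm at most $C_0$. The Hahn--Banach and Riesz theorems give a measure $\nu$ on $\mathcal A$ that represents it and has total variation at most $C_0$. Since characters determine measures,
\[
\operatorname{Law}(\Xi(A))=\int\operatorname{Law}(\Xi(A'))\,d\nu(A').
\]
Taking real parts, we may assume that $\nu$ is real.

The matrix $V=G(G^\T G)^{-1/2}$ is a uniformly random orthonormal $d$-frame, and $(V^\T MV,V^\T b)$ is a function of $\Xi(M)$. So the same identity holds for the compression of $(UMU^\T,Ub)$ to any fixed subspace of dimension $d$. A character in Lemma~\ref{adapt} depends only on such a compression, because $w$ and the row and column spaces of $X$ span at most $2q+1$ dimensions. Hence Lemma~\ref{adapt} applies to
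\[
\tau=\operatorname{Law}(UAU^\T,Ub)-\int\operatorname{Law}(UA'U^\T,Ub)\,d\nu(A').
\]
Averaging over the randomness of the test gives $P\le C_0\alpha P$.
\end{proof}

\subsection{The Polynomial Factor}
Index the characters by $\omega=(Z_0,Z_1,w)$, where $Z_0,Z_1$ are real symmetric $d\times d$ matrices and $w\in\R^d$. Write
\[
\Phi_\omega(M)=\E\exp\Big(\tfrac{\mathrm i}2\operatorname{tr}(Z_0G^\T G+Z_1G^\T MG)+\mathrm iw^\T G^\T b\Big).
\]
In an eigenbasis of $M$ the rows of $G$ are independent, so $\Phi_\omega(M)$ is a product with one factor for each eigenvector. An eigenvector orthogonal to $b$, with eigenvalue $t$, contributes a Gaussian integral $\phi_\omega(t)$. This is a smooth function of $t\in\R$, and
\[
\phi_\omega(t)^2\,p_\omega(t)=1,\qquad\text{where }p_\omega(t)=\det\big(I-\mathrm i(Z_0+tZ_1)\big).
\]
The polynomial $p_\omega$ has degree at most $d$ and no real roots. Differentiating the identity gives
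\begin{equation}\label{half}
(\phi_\omega p_\omega)'=\tfrac12\phi_\omega p_\omega' .
\end{equation}
Fix a trigonometric polynomial $h$ with coefficients $h_\omega$, and define
\[
F_M(t)=\sum_\omega h_\omega\,\Phi_\omega(M)\,\frac{p_\omega(t)}{p_\omega(\theta)} .
\]
This is a polynomial of degree at most $d$, with two properties.
\begin{enumerate}
\item[(a)] $F_M(\theta)=\E h(\Xi(M))$.
\item[(b)] Suppose that the eigenvalue $t$ of $M$ has two orthonormal eigenvectors orthogonal to $b$. Let $M'$ be obtained by changing their eigenvalue to $\theta$. Then $F_M(t)=\E h(\Xi(M'))$.
\end{enumerate}
If all multiplicities of $A$ are at least three, then (b) applies at every eigenvalue. So~\eqref{dom} holds with $C_0=T_d$, which settles that case.

\subsection{Simple Eigenvalues}
Let $N=2d$ and $K=N\beta$. Choose eigenvalues $\xi_0<\dots<\xi_K$ of $A$ that maximize $\prod_{i<l}(\xi_l-\xi_i)$. Each interval $I_j=[\xi_{(j-1)\beta},\xi_{j\beta}]$, $1\le j\le N$, is good. Take a triple $t_j^-<t_j<t_j^+$ that witnesses this, and put $r_j=\operatorname{dist}(t_j,\partial I_j)/121$.

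In the complex plane, call $\{|\zeta-t_j|\le r_j\}$ the $j$th small disc and $\{|\zeta-t_j|<121r_j\}$ the $j$th large disc. The small disc contains the triple, so $r_j\ge\Delta$. The large discs are disjoint and do not contain $\theta$. Define the weight
\[
W(\zeta)=\prod_{j=1}^N\max\{|\zeta-t_j|,r_j\}^{1/2}.
\]
On the $j$th large disc, let $W_j$ be the holomorphic square root of
\[
r_j\prod_{l<j}(\zeta-t_l)\prod_{l>j}(t_l-\zeta)
\]
that is positive on the real diameter. Then $W=|W_j|$ on the small disc, and $W\le11|W_j|$ on the large disc.

The function $\log W_j$ is concave on the real diameter. So $W_j$ is monotone on at least one of $[t_j^-,t_j]$ and $[t_j,t_j^+]$. Call that segment $J_j$, and name its endpoints $a_j$ and $e_j$ so that $W_j(a_j)\le W_j(e_j)$. For each of these $2N$ free eigenvalues, fix a unit eigenvector orthogonal to $b$.

For $y\in J_1\times\dots\times J_N$, let $A_y$ be obtained from $A$ by changing the eigenvalue of the chosen eigenvector from $e_j$ to $y_j$, for every $j$. Write $F_y=F_{A_y}$. When $y_j=a_j$, property (b) applies to $A_y$ at $a_j$ and produces a $\sigma$-alternative. Let $\mathcal A$ be the compact set of all matrices obtained in this way. It does not depend on $h$. Put
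\[
H=\max_{A'\in\mathcal A}|\E h(\Xi(A'))|,\qquad W_{\min}=\min_j\min_{J_j}W .
\]

\begin{lemma}\label{contract}
$S:=\sup_y\sup_{\zeta\in\mathbb C}|F_y(\zeta)|/W(\zeta)\le4H/W_{\min}$.
\end{lemma}
\begin{proof}
The coefficients of $F_y$ are bounded uniformly in $y$. The weight $W$ is positive and continuous, and grows like $|\zeta|^d$. Hence $S<\infty$. Outside the small discs, $|F_y|^2/W^2$ is the modulus of $F_y^2/\prod_j(\zeta-t_j)$, which is holomorphic there, including at infinity. By the maximum principle, $S$ is the supremum over the small discs.

Fix $j$, and let $\Psi_y=F_y/W_j$. For every $y$, we have $|\Psi_y|\le S$ on the small disc and $|\Psi_y|\le11S$ on the large disc. Cauchy's estimate gives, on the small disc,
\begin{equation}\label{cauchy}
|\Psi_y'|\le\frac{11S}{120r_j},\qquad\text{and hence}\qquad|F_y'|\le S|W_j'|+\frac{11S}{120r_j}|W_j| .
\end{equation}

Let $y[t]$ denote $y$ with its $j$th coordinate replaced by $t$. Each term of $F_{y[t]}(t)$ depends on $t$ only through the factor $\phi_\omega(t)p_\omega(t)$. So~\eqref{half} gives
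\begin{equation}\label{slide}
F_y(y_j)=F_{y[a_j]}(a_j)+\frac12\int_{a_j}^{y_j}F'_{y[t]}(t)\,dt,
\end{equation}
where the prime differentiates the polynomial with the matrix held fixed. By (b), the first term has modulus at most $H$. The path from $a_j$ to $y_j$ has length at most $r_j$, and $W_j$ is positive and nondecreasing along it. Inserting~\eqref{cauchy} into~\eqref{slide} and dividing by $W_j(y_j)$, we get
\[
|\Psi_y(y_j)|\le\frac H{W_{\min}}+\frac12\Big(1+\frac{11}{120}\Big)S .
\]
Every point of the small disc is within $2r_j$ of $y_j$. Using~\eqref{cauchy} once more, on the whole small disc
\[
|\Psi_y|\le\frac H{W_{\min}}+\Big(\frac{131}{240}+\frac{44}{240}\Big)S\le\frac H{W_{\min}}+\frac34S .
\]
Take the supremum over $y$ and $j$, and rearrange.
\end{proof}

By (a) and Lemma~\ref{contract} with $y=(e_1,\dots,e_N)$, inequality~\eqref{dom} holds with $C_0=4W(\theta)/W_{\min}$. It remains to bound this ratio.

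\begin{lemma}\label{fekete}
$\big(W(\theta)/W_{\min}\big)^{2\beta}\le\Gamma^{5\beta}\,T_K$.
\end{lemma}
\begin{proof}
Both sides are invariant under scaling, so assume that $\lambda_n-\theta=1$. All distances between $\theta$ and the eigenvalues, and between distinct eigenvalues, then lie in $[1/\Gamma,1]$. Let $\chi(t)=\prod_{i=0}^K(t-\xi_i)$ and $\chi_0=\min_i|\chi'(\xi_i)|$.

Replacing $\xi_i$ by another eigenvalue cannot increase the Vandermonde product. So each Lagrange polynomial $\chi(t)/((t-\xi_i)\chi'(\xi_i))$ has modulus at most $1$ on the spectrum. Evaluating at $\theta$ gives
\begin{equation}\label{lag}
|\chi(\theta)|/\chi_0\le T_K .
\end{equation}

For $l<N$, the point $t_l$ lies to the left of $\xi_{l\beta+1},\dots,\xi_{(l+1)\beta}$. Also $t_N-\theta\le1$. Therefore
\begin{equation}\label{top}
W(\theta)^{2\beta}\le\prod_{i>\beta}(\xi_i-\theta)\le\Gamma^{2\beta}|\chi(\theta)| .
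\end{equation}

Now let $t\in J_j$, and put $\chi_j(t)=\prod_{\xi_i\notin I_j}|t-\xi_i|$. The function $\log\chi_j$ is concave on $I_j$. At either endpoint $\xi$ of $I_j$ we have $\chi_j(\xi)\ge|\chi'(\xi)|$, because the omitted factors are at most $1$. Hence $\chi_j(t)\ge\chi_0$.

For $l\ge j+2$, the distance $|t-t_l|$ is at least $|t-\xi_i|$ for the $\beta$ indices $(l-2)\beta<i\le(l-1)\beta$. For $l\le j-2$, the same holds for $l\beta\le i<(l+1)\beta$. These index sets are disjoint, all their indices occur in $\chi_j$, and the remaining factors of $\chi_j(t)$ are at most $1$. Thus
\[
\prod_{|l-j|\ge2}|t-t_l|^\beta\ge\chi_j(t)\ge\chi_0 .
\]
The other factors of $W(t)^2$, of which there are at most three, are each at least $1/\Gamma$. So $W_{\min}^{2\beta}\ge\Gamma^{-3\beta}\chi_0$. Combining this with~\eqref{lag} and~\eqref{top} proves the lemma.
\end{proof}

Lemmas~\ref{transfer}, \ref{contract} and~\ref{fekete} give~\eqref{goal}, and Theorem~\ref{hidden} follows. \qed

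\end{document}
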